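# A Short Proof of the Generalization Bound for Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the finite-sample generalization bound of Huang and Szepesvári for partially linear models. The predictor is the sum of an unconstrained linear function of bounded features and a member of a uniformly bounded class with a finite entropy integral. The loss is nonnegative and convex, has subgaussian local Lipschitz coefficients, and satisfies an integrability and a level-set condition. Once the sample size exceeds a threshold affine in $\log(1/\delta)$, one deviation inequality over a fixed bounded class yields both the boundedness of the parametric component and the $O(n^{-1/2})$ excess risk bound, with probability at least $1-\delta$. We prove this inequality in full. Two of the four original assumptions are not needed.

## 1 Introduction

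In a partially linear model one minimizes the empirical loss over predictors $h+\langle\theta,\phi\rangle$, where $h$ belongs to a bounded nonparametric class $\mathcal H$ and $\theta\in\mathbb R^d$ is free. Since $\theta$ is free, the empirical loss need not converge uniformly over the model. Under the conditions of Section 3 and two further assumptions, Huang and Szepesvári [2014] nevertheless proved two high-probability results for large enough samples. Their Theorem 3.1 bounds the fitted parametric component uniformly in $h$. Their Theorem 3.2 deduces an excess risk bound of order $n^{-1/2}$.

Their proof, the only one we know of, compares the empirical minimizer for each $h$ with the minimizer of the conditional risk given the design. The latter moves with both $h$ and the sample. Following it requires a curvature assumption, a Lipschitz assumption on its dependence on $h$, an extension of a ratio-type inequality of van de Geer [1990], entropy estimates for tubes, and a matrix Chernoff bound. Two more concentration arguments then give the risk bound.

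We compare the empirical minimizer with the fixed parameter $\theta=0$ instead. On a large deterministic sphere, the population risk of $h+\langle\theta,\phi\rangle$ exceeds that of $h$ by at least one, whatever $h$ is. Uniform convergence on the enclosed ball keeps this gap positive for the empirical loss, and convexity then excludes every $\theta$ outside the ball. The risk bound needs uniform convergence on this ball anyway, so both theorems follow from one event. None of the five ingredients listed above is used.

The tools are classical. Trapping the minimizer of a convex random function by inspecting a sphere is the argument of Lemma 2 of Hjort and Pollard [1993]. Related rescaling arguments appear in van de Geer [2000], in Chinot et al. [2018] and, for penalized partially linear models, in Müller and van de Geer [2013]. Huang and Szepesvári use one too, around their moving center. Oliveira and Thompson [2017] study localization for convex stochastic programs. Our deviation inequality is the chaining bound of Dudley [1967], carried out on moments as in Dirksen [2015]. Balázs et al. [2016] also apply chaining to unbounded losses, taking an enclosing class of finite entropy as a hypothesis. Our contribution is the choice of center and radius that reduces the whole problem to one such inequality.

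## 2 Problem Setting and Notation

Let $Z=(X,Y)$ and $Z_k=(X_k,Y_k)$, $k\ge1$, be i.i.d. elements of $\mathcal X\times\mathcal Y$, and let $\ell:\mathcal Y\times\mathbb R\to[0,\infty)$ be a loss. For $f:\mathcal X\to\mathbb R$, put
$$
L(f)=\mathbb E[\ell(Y,f(X))],\qquad L_n(f)=\frac1n\sum_{k=1}^n\ell(Y_k,f(X_k)),\qquad \overline L_n(f)=\frac1n\sum_{k=1}^n\mathbb E[\ell(Y_k,f(X_k))\mid X_k].
$$
We write $\|f\|_n^2=\frac1n\sum_{k\le n}f(X_k)^2$, $\|f\|_{\infty,n}=\max_{k\le n}|f(X_k)|$ and $\|f\|_\infty=\sup_x|f(x)|$. As is customary, the functions and suprema below are assumed measurable.

The class $\mathcal H$ is nonempty, and $\|h\|_\infty\le r$ for all $h\in\mathcal H$. It need not be convex. The feature map $\phi:\mathcal X\to\mathbb R^d$ satisfies $\|\phi(x)\|_2\le1$. Let $g_\theta=\langle\theta,\phi\rangle$ and $\mathcal G=\{g_\theta:\theta\in\mathbb R^d\}$. We denote by $f_n=h_n+g_n$ and $f^*=h^*+g^*$ any minimizers of $L_n$ and $L$ over $\mathcal H+\mathcal G$, and by $g_{h,n}$ any minimizer of $g\mapsto L_n(h+g)$ over $\mathcal G$.

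The matrix $G=\mathbb E[\phi(X)\phi(X)^\top]$ may be singular. Let $V$ be its image, $\rho\ge1$ its rank, and $\lambda_{\min}\le1$ its smallest positive eigenvalue. Each vector $v$ in a basis of $\operatorname{Ker}(G)$ has $\mathbb E[\langle v,\phi(X)\rangle^2]=0$, so $\phi(X)\in V$ almost surely. Projecting $\theta$ onto $V$ therefore changes neither $L(h+g_\theta)$ nor, almost surely and for all $(h,\theta)$ at once, $L_n(h+g_\theta)$. **We take all parameters in $V$.**

*Remark 2.1.* This convention has no effect on risks or on essential suprema. A bound on the supremum over all $x$ requires some such convention: if $\phi(x)\notin V$, the objective does not determine $g_\theta(x)$. It is implicit in Eq. (18) of Huang and Szepesvári [2014].

## 3 Assumptions and Results

We state the assumptions of Huang and Szepesvári [2014], and compare with their results, in the form used in the appendix of their paper.

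### 3.1 Assumptions

**Assumption 3.1** (Loss).

(i) *Convexity.* For each $y$, the function $\ell(y,\cdot)$ is convex.

(ii) *Integrability.* For some bounded function $\hat h$ and some $Q<\infty$, we have $\mathbb E[\ell(Y,\hat h(X))\mid X]\le Q$ a.s.

(iii) *Subgaussian Lipschitz coefficients.* For each $c>0$, the function $\ell(y,\cdot)$ is $K_\ell(y,c)$-Lipschitz on $[-c,c]$. There are constants $\beta>0$ and $\Gamma_c<\infty$ with $\mathbb E[\exp(\beta^2K_\ell(Y,c)^2)\mid X]\le\Gamma_c$ a.s.

(iv) *Level sets.* For each $c\ge0$ there is a constant $R_c\in[0,\infty)$, the same for all $n$, such that a.s. every $f\in\mathcal H+\mathcal G$ with $\overline L_n(f)\le c$ has $\|f\|_n\le R_c$.

Let $H(u,\mathcal H,\|\cdot\|_{\infty,n})$ be the logarithm of the least number of closed $\|\cdot\|_{\infty,n}$-balls of radius $u$ that cover $\mathcal H$. We allow arbitrary centers, which only weakens the next assumption.

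**Assumption 3.2** (Entropy). There is a constant $C_H$ such that, for each $n$, almost surely
$$
\int_0^1H^{1/2}(u,\mathcal H,\|\cdot\|_{\infty,n})\,du\le C_H .
$$

These are Assumptions 3.1 and 3.3 of the original paper. We omit its Assumption 3.2 (quadratic growth of $\overline L_n(h+\cdot)$ near its minimizer) and its Assumption 3.4 (Lipschitz dependence of that minimizer on $h$).

### 3.2 Results

Put $\kappa_c=\beta^{-1}\sqrt{\max(1,\log\Gamma_c)}$ and $\hat r=\max(1,r,\|\hat h\|_\infty)$. The risk level and the radius used in the proof are
$$
A=Q+2\hat r\kappa_{\hat r},\qquad U=\frac{R_{A+1}+r+1}{\sqrt{\lambda_{\min}}}\ge1 .
$$
With $b=r+U$, $M=800\kappa_b$ and $J=(1+r)C_H+U\sqrt\rho$, define
$$
\varepsilon_n(\delta)=M\,\frac{J+b\sqrt{\log(e/\delta)}}{\sqrt n}.
$$
Both theorems concern $0<\delta<1$ and sample sizes
$$
n\ge c_1+c_2\frac{\log(2/\delta)}{\lambda_{\min}},\qquad\text{where } c_1=2M^2J^2,\quad c_2=1+4M^2(R_{A+1}+2r+1)^2. \tag{1}
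$$

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2 and condition (1), the following holds with probability at least $1-\delta$. A minimizer $g_{h,n}$ exists for every $h\in\mathcal H$, and every choice of minimizers with parameters in $V$ satisfies*
$$
\sup_{h\in\mathcal H}\|g_{h,n}\|_\infty\le U .
$$

**Theorem 3.2.** *Under Assumptions 3.1 and 3.2 and condition (1), with probability at least $1-\delta$,*
$$
L(f_n)-L(f^*)\le\varepsilon_n(\delta). \tag{2}
$$
*If also $\log(1/\delta)\ge(C_H+\sqrt\rho)^2$, then on the same event, with $\alpha=1/(2M^2)$,*
$$
L(f_n)-L(f^*)\le2(r+U)\sqrt{\frac{\log(2/\delta)}{\alpha n}}. \tag{3}
$$

*Remark 3.1* (Comparison with the original statements). The original theorems assert the existence of problem-dependent constants, and assume (1) with $\log(2\rho/\delta)$ in place of the smaller $\log(2/\delta)$. The original risk bound holds with probability $1-3\delta$ when $\log(1/\delta)$ exceeds a constant. It consists of a term of the form (3) plus two nonnegative terms. Thus Theorems 3.1 and 3.2 imply both original theorems.

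In both proofs, $\alpha$ depends only on $\beta$ and $\Gamma_{r+U}$. The original threshold for $\log(1/\delta)$ also grows at least quadratically in $C_H+\sqrt\rho$, through the quantity $t_{\min}$ in the proof of their Lemma B.1. The original $c_1,c_2$ also depend on the problem, including $\lambda_{\min}$, through their Lemma C.3.

*Remark 3.2.* The hypotheses are strictly weaker than the original ones. Take the absolute loss, $\phi\equiv1$, $\mathcal H=\{0\}$, and a uniform random sign $Y$ independent of $X$. Then $\overline L_n(g_\theta)=\max(1,|\theta|)$. Our assumptions hold with $R_c=c$, while quadratic growth fails at every minimizer.

## 4 The Proof of Theorems 3.1 and 3.2

We start with two elementary lemmas, then state the deviation inequality and derive the theorems from it. The inequality itself is proved in Section 4.1. Assumptions 3.1 and 3.2 are in force throughout.

**Lemma 4.1** (Moments of the Lipschitz Coefficient). *For $c>0$, let $\hat K_c=\big(\frac1n\sum_{k=1}^nK_\ell(Y_k,c)^2\big)^{1/2}$. Then $\|\hat K_c\|_{L^{2n}}\le\kappa_c$. Moreover, $L$ is finite on bounded functions, and $L(h)\le A$ for all $h\in\mathcal H$.*

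*Proof.* Assumption 3.1(iii) and Jensen's inequality give $\mathbb E\exp(K_\ell(Y,c)^2/\kappa_c^2)\le e$. By the inequality $x\le e^{x-1}$ and independence,
$$
\mathbb E\big[(\hat K_c^2/\kappa_c^2)^n\big]\le e^{-n}\,\mathbb E\exp\Big(\sum_{k=1}^nK_\ell(Y_k,c)^2/\kappa_c^2\Big)\le1 .
$$
The case $n=1$ shows that $\mathbb E K_\ell(Y,c)\le\kappa_c$. Hence $L(f)\le L(\hat h)+2c\kappa_c\le Q+2c\kappa_c$ whenever $f$ and $\hat h$ are both bounded by $c$. For $f\in\mathcal H$, take $c=\hat r$. □

**Lemma 4.2** (Level Sets of the Population Risk). *If $h\in\mathcal H$, $\theta\in V$ and $L(h+g_\theta)<A+1$, then $\|\theta\|_2<U$.*

*Proof.* Fix such a function $f=h+g_\theta$. By the strong law of large numbers, $\overline L_m(f)\to L(f)$ and $\|f\|_m\to\|f(X)\|_{L^2}$ a.s. as $m\to\infty$. Thus $\overline L_m(f)\le A+1$ eventually, and Assumption 3.1(iv) gives $\|f(X)\|_{L^2}\le R_{A+1}$. Since $\theta\in V$,
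$$
\sqrt{\lambda_{\min}}\,\|\theta\|_2\le(\theta^\top G\theta)^{1/2}=\|g_\theta(X)\|_{L^2}\le R_{A+1}+r<\sqrt{\lambda_{\min}}\,U. \qquad\square
$$

Lemma 4.2 is a deterministic statement, so it applies also to pairs $(h,\theta)$ that depend on the sample. Now define
$$
\mathcal C=\{h+g_\theta:\ h\in\mathcal H,\ \theta\in V,\ \|\theta\|_2\le U\},\qquad \Delta_n=L_n-L,\qquad D_n=\sup_{f,f'\in\mathcal C}\big(\Delta_n(f)-\Delta_n(f')\big).
$$
The class $\mathcal C$ is nonrandom and contains $\mathcal H$, and its members are bounded by $b$.

**Lemma 4.3** (Uniform Deviations). *If $0<\delta<1$ and $\log(e/\delta)\le2n$, then $\mathbb P(D_n>\varepsilon_n(\delta))\le\delta$.*

*Proof of Theorems 3.1 and 3.2.* Write $p=\log(e/\delta)$ and $\varepsilon=\varepsilon_n(\delta)$. We have $p\le2\log(2/\delta)$ and $b\le(R_{A+1}+2r+1)/\sqrt{\lambda_{\min}}$. So (1) gives $p\le2n$ and $n>2M^2(J^2+b^2p)$, and the latter implies $\varepsilon<1$. By Lemma 4.3, the event $\{D_n\le\varepsilon\}$ has probability at least $1-\delta$. On this event, for all $f,f'\in\mathcal C$,
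$$
L_n(f)\le L_n(f')\quad\Longrightarrow\quad L(f)\le L(f')+\varepsilon. \tag{4}
$$

We claim that on the same event, for all $h\in\mathcal H$ and $\theta\in V$,
$$
L_n(h+g_\theta)\le L_n(h)\quad\Longrightarrow\quad\|\theta\|_2<U. \tag{5}
$$
Suppose that the left side holds and $\|\theta\|_2\ge U$. The point $\theta'=U\theta/\|\theta\|_2$ lies on the segment from $0$ to $\theta$, so convexity gives $L_n(h+g_{\theta'})\le L_n(h)$. Both $h+g_{\theta'}$ and $h$ belong to $\mathcal C$. By (4) and Lemma 4.1,
$$
L(h+g_{\theta'})\le L(h)+\varepsilon<A+1 .
$$
Since $\|\theta'\|_2=U$, this contradicts Lemma 4.2 and proves (5).

By (5), the continuous function $\theta\mapsto L_n(h+g_\theta)$ has a nonempty bounded sublevel set in $V$. It therefore attains its minimum, and each minimizer has norm less than $U$. As $\|g_\theta\|_\infty\le\|\theta\|_2$, Theorem 3.1 follows.

Next, $L_n(f_n)\le L_n(h_n)$, so $f_n\in\mathcal C$ by (5). Likewise $L(f^*)\le L(h^*)\le A$, so $f^*\in\mathcal C$ by Lemma 4.2, and in particular $\|g^*\|_\infty\le U$. Applying (4) to $L_n(f_n)\le L_n(f^*)$ gives (2).

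Finally, if $\log(1/\delta)\ge(C_H+\sqrt\rho)^2$, then $J\le b(C_H+\sqrt\rho)\le b\sqrt p$. Hence $\varepsilon\le2Mb\sqrt{2\log(2/\delta)/n}$, which gives (3). □

### 4.1 The Proof of Lemma 4.3

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the sample. We use two standard facts.

- *Khintchine's inequality* [e.g., Haagerup, 1981]: $\|\sum_k\sigma_ka_k\|_{L^q}\le\sqrt q\,\|a\|_2$ for $a\in\mathbb R^n$ and $q\ge1$.
- *The volume bound* [Vershynin, 2018, Corollary 4.2.13]: for $0<u\le U$, a $\rho$-dimensional Euclidean ball of radius $U$ can be covered by at most $(3U/u)^\rho$ balls of radius $u$.

Put $p=\log(e/\delta)\in[1,2n]$. We bound the $p$th moment of $D_n$.

**Symmetrization.** Let $s_f(x,y)=\ell(y,f(x))-\ell(y,0)$, and let $Z'_{1:n}$ be an independent copy of $Z_{1:n}=(Z_1,\dots,Z_n)$. Then
$$
\Delta_n(f)-\Delta_n(0)=\mathbb E\Big[\frac1n\sum_{k=1}^n\big(s_f(Z_k)-s_f(Z_k')\big)\,\Big|\,Z_{1:n}\Big].
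$$
Multiplying the $k$th difference by $\sigma_k$ preserves the joint law of these sums over $f$. Also $D_n\le2\sup_{f\in\mathcal C}|\Delta_n(f)-\Delta_n(0)|$. Jensen's inequality and the triangle inequality therefore give
$$
\|D_n\|_{L^p}\le4\|W\|_{L^p},\qquad W=\sup_{v\in T}|S(v)|, \tag{6}
$$
where
$$
S(v)=\frac1n\sum_{k=1}^n\sigma_k\big(\ell(Y_k,v_k)-\ell(Y_k,0)\big),\qquad T=\{(f(X_k))_{k\le n}:f\in\mathcal C\}\subset[-b,b]^n .
$$
In the next two steps we fix a sample for which the bound of Assumption 3.2 holds, and write $\|\cdot\|_{L^q(\sigma)}$ for norms over the signs alone.

**Entropy.** Let $N(u)$ be the covering number of $T$ at radius $u$ in the maximum norm. Adding the centers of $u$-covers of the two components of $\mathcal C$ gives a $2u$-cover. The component $\mathcal H$ needs only the center $0$ when $u\ge r$, and the linear component needs only the center $0$ when $u\ge U$. Since $\|g_\theta-g_{\theta'}\|_\infty\le\|\theta-\theta'\|_2$, the volume bound yields
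$$
\int_0^\infty\sqrt{\log N(u)}\,du\le2\int_0^rH^{1/2}(u,\mathcal H,\|\cdot\|_{\infty,n})\,du+2\int_0^U\sqrt{\rho\log(3U/u)}\,du\le3J. \tag{7}
$$
For the last step, the first integral is at most $(1+r)C_H$ because entropy is nonincreasing in $u$. The second is at most $U\sqrt{\rho(1+\log3)}\le\frac32U\sqrt\rho$ by Jensen's inequality.

**Chaining.** For $v,w\in[-b,b]^n$, Assumption 3.1(iii) and Khintchine's inequality give
$$
\|S(v)-S(w)\|_{L^q(\sigma)}\le\hat K_b\,\|v-w\|_\infty\sqrt{q/n}.
$$
Consider $m$ such pairs $(v^i,w^i)$, each at distance at most $u$. Take $q=p+\log m$, so that $q\ge p$ and $m^{1/q}\le e$. Then
$$
\Big\|\max_{i\le m}|S(v^i)-S(w^i)|\Big\|_{L^p(\sigma)}\le\Big(\sum_{i\le m}\|S(v^i)-S(w^i)\|_{L^q(\sigma)}^q\Big)^{1/q}\le e\,\hat K_b\,u\sqrt{\frac{p+\log m}{n}}. \tag{8}
$$

For $j\ge0$, let $u_j=2^{-j}b$ and choose a $u_j$-cover of $T$ with $N(u_j)$ centers, using the single center $0$ when $j=0$. By clipping coordinates, we may keep all centers in $[-b,b]^n$. Let $\pi_jv$ be a center of the $j$th cover nearest to $v\in T$. As $S$ is continuous and $S(0)=0$,
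$$
S(v)=\sum_{j\ge1}\big(S(\pi_jv)-S(\pi_{j-1}v)\big).
$$
At level $j$ there are at most $N(u_j)^2$ pairs $(\pi_jv,\pi_{j-1}v)$, each at distance at most $3u_j$. Summing (8) over the levels, we obtain
$$
\|W\|_{L^p(\sigma)}\le\frac{3e\hat K_b}{\sqrt n}\sum_{j\ge1}u_j\Big(\sqrt p+\sqrt{2\log N(u_j)}\Big).
$$
Here $\sum_{j\ge1}u_j=b$. Since $u_j=2(u_j-u_{j+1})$ and $N$ is nonincreasing, (7) gives $\sum_{j\ge1}u_j\sqrt{\log N(u_j)}\le6J$. As $18\sqrt2\,e<70$,
$$
\|W\|_{L^p(\sigma)}\le70\,\hat K_b\,\frac{J+b\sqrt p}{\sqrt n}. \tag{9}
$$

**The tail bound.** Take the $L^p$ norm of (9) over the sample. Because $p\le2n$, Lemma 4.1 gives $\|\hat K_b\|_{L^p}\le\kappa_b$. Together with (6) and $280e<800$, this shows that
$$
\|D_n\|_{L^p}\le280\,\kappa_b\,\frac{J+b\sqrt p}{\sqrt n}\le\frac{\varepsilon_n(\delta)}{e}.
$$
Markov's inequality now gives $\mathbb P(D_n>\varepsilon_n(\delta))\le e^{-p}\le\delta$. □
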